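\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\C}{\mathrm{C}} \newcommand{\D}{\mathrm{D}}
\newcommand{\Cev}{\C_{\textnormal{ev}}} \newcommand{\Codd}{\C_{\textnormal{odd}}}
\newcommand{\oC}{\overrightarrow{\C}{}} \newcommand{\oD}{\overrightarrow{\D}{}}
\newcommand{\E}{\mathbb{E}} \newcommand{\poly}{\mathrm{poly}} \newcommand{\bits}{\{0,1\}}

\title{On two-way tapes, additivity of conditional online Kolmogorov complexity costs one memory cell per bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The memory cost of online additivity}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Two speakers perform an $n$-bit string $x$ by producing its odd and even bits in turn. The least total length of their programs is the {\em dialogue complexity} of~$x$. Bauwens and Marchenko showed that with space $s+6n+O(1)$, it exceeds the complexity of $x$ with space $s$ by at most $O(\log(sn))$.

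We determine how much extra space is needed when all programs share a condition $z$, all read-only tapes are two-way, and a speaker reads the whole preceding dialogue. If $\C^s(x|z)\le k\le n$ and the speakers have $\Delta$ extra cells, then the worst-case dialogue complexity is $\min\{n,\max\{k,2k-\Delta\}\}$. This holds for every $s\ge c\log n$, with lengths and space measured up to $O(\log(sn))$. The lower bound uses an exponentially long~$z$.

For the one-way machines of Bauwens and Marchenko, we reduce $6n$ to $2n+O(\log(sn))$. In the presence of a condition, it cannot be reduced to $(1-\varepsilon)n$ for any $s$ between $2n$ and $2^{o(n)}$.
\end{abstract}

\section{Introduction}

Kolmogorov complexity measures a string by the length of its shortest program. Its {\em online} version~\cite{CSVV} does the same for programs that must answer before all of their input has arrived. The simplest example is a dialogue. One speaker produces the odd bits of an $n$-bit string $x$, another produces the even bits, and each hears the other. The lengths of their shortest programs are the {\em odd} and {\em even} complexities of $x$, and the sum is the {\em dialogue} complexity~$\D$.

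The chain rule for entropy suggests that the two speakers together need no more information than a single program that prints~$x$. Without resource bounds this is false, and they may need $\Omega(n)$ more bits~\cite{Bauwens2014,Muchnik}. Bauwens and Marchenko recovered additivity by bounding the space. We mark their complexities with an arrow, because their machines read the program and the input from left to right only.

\begin{theorem}[\cite{BM}]\label{th:BM}
For all $s$ and $n$-bit $x$, we have $\oD^{s+6n+O(1)}(x)\le \oC^s(x)+O(\log(sn))$.
\end{theorem}

A linear overhead also appears in the additivity theorem for pairs~\cite{BGRS}, which sharpens a result of Longpr\'e~\cite{Longpre}. Both proofs use extra cells to run an exhaustive search. We ask how many of these cells are needed, and what the speakers lose if they have fewer.

A machine with one-way tapes may need memory merely to remember what it has read. To isolate the cost of the search, we mainly use the {\em two-way model}, written without arrows. In this model all read-only tapes can be reread and, as in~\cite{Bauwens2014}, a speaker receives the whole preceding dialogue. In both models, we let all programs consult a condition $z$ on a separate two-way tape (see section~\ref{sec:def}). Let
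\[
  F(n,k,\Delta)=\min\big\{n,\ \max\{k,\ 2k-\Delta\}\big\}.
\]

\begin{theorem}\label{th:upper}
If $|x|=n$ and $\C^s(x|z)\le k$, then for all $\Delta\ge0$,
\[
  \D^{s'}(x|z)\le F(n,k,\Delta)+O(\log(sn)),
\]
where $s'=s+\Delta+O(\log(sn))$.
\end{theorem}

Our main result is a matching lower bound. It holds for each speaker separately, and a single example works for all~$\Delta$.

\begin{theorem}\label{th:main}
There is a constant $c$ such that for all $k\le n$ and $s\ge c\log n$, there exist an $n$-bit $x$ and a string $z$ with $\C^s(x|z)\le k+O(\log(sn))$ and
\[
  \min\big\{\Cev^{s+\Delta}(x|z),\ \Codd^{s+\Delta}(x|z)\big\}\ \ge\ \tfrac12F(n,k,\Delta)-O(\log(sn))
\]
for all $\Delta\ge0$.
\end{theorem}

Thus $k$ extra cells suffice for additivity, and in the worst case every missing cell costs one program bit, until the programs are together as long as~$x$. For example, let $s=n^{10}$ and $k=0.99n$. Then $x$ is compressible given $z$ in space $s$, but with space $s+0.98n$ neither speaker can save more than $O(\log n)$ bits. This is a space-bounded form of Muchnik's paradox~\cite{Muchnik}.

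The same proofs give two bounds in the model of theorem~\ref{th:BM}.

\begin{theorem}\label{th:oneway}
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For all $s$, $z$ and $n$-bit $x$,
\[
  \oD^{s'}(x|z)\le\oC^s(x|z)+O(\log(sn)),
\]
where $s'=s+2\min\{n,\oC^s(x|z)\}+O(\log(sn))$.
\item There is a constant $c$ such that for all $h\le n/3$ and $s\ge n+c\log n$, there exist an $n$-bit $x$ and a string $z$ with
\[
  \oC^s(x|z)\le n-h+O(\log(sn)),\qquad \oD^{s+n-3h}(x|z)\ge n-O(\log(sn)).
\]
\end{enumerate}
\end{theorem}

For empty $z$, part (a) lowers the coefficient $6$ in theorem~\ref{th:BM} to~$2$. By part (b), no argument that remains valid with a condition can bring it below~$1$.

Additivity also includes the reverse inequality, in which the two speakers are merged into one program. In the two-way model this direction can be the more expensive one: it may need $n$ extra cells even if both speakers have very short programs.

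\begin{theorem}\label{th:reverse}
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For all $s$, $z$, $n$-bit $x$ and $0\le\Delta\le n$,
\[
  \C^{s+\Delta+O(\log(sn))}(x|z)\le \D^s(x|z)+n-\Delta+O(\log(sn)).
\]
\item There is a constant $c$ such that for all $n$ and $s\ge c\log n$, there exist an $n$-bit $x$ and a string $z$ with $\D^s(x|z)\le O(\log(sn))$ and, for all $\Delta\ge0$,
\[
  \C^{s+\Delta}(x|z)\ge n-\Delta-O(\log(sn)).
\]
\end{enumerate}
\end{theorem}

\noindent
{\em Remarks.}
\begin{itemize}[leftmargin=*,label=--]
\item All our lower bounds use a condition of length $2^{O(s+n)}$, and we claim none for empty~$z$. Theorem~\ref{th:main} with empty $z$ would imply $\mathrm{L}\ne\mathrm{PP}$, see the end of section~\ref{sec:upper}.
\item For the one-way model with a condition, we leave open where the optimal coefficient lies between $1$ and~$2$.
\item For time bounds, relativized failures of additivity for pairs were given by Lee and Romashchenko~\cite{LR}. Here the speakers have unlimited time and can read all of $z$ as often as they like, so we cannot count queries. Instead we count the crossing tables of Shepherdson~\cite{Shepherdson}, in the manner of Ne\v{c}iporuk~\cite{Neciporuk}. Closely related counting is used for memoryless communication, see~\cite{AP}.
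\end{itemize}

\noindent
{\em Proof structure.} The upper bounds follow the plan of~\cite{BM}: count the candidates that extend a prefix, and give each speaker an arithmetic code for the resulting conditional probabilities. In section~\ref{sec:upper} we do this with a single long counter. Section~\ref{sec:tables} recalls crossing tables.

In section~\ref{sec:main}, the first $k$ bits of $x$ determine an address in a random table, and the remaining bits are the masked entry at this address. We show that a speaker with little memory gains almost nothing from the table, except at a few addresses. Then we show that his own bits give him only limited power to steer the dialogue towards these addresses. The second step yields the exact function~$F$. Theorem~\ref{th:reverse} is proven in section~\ref{sec:reverse}.

\section{Definitions}\label{sec:def}

Logarithms are binary, $n\ge2$ and $s\ge1$. We write $\Lambda$ for the empty string and $x_{<j}$ for $x_1\cdots x_{j-1}$. Following~\cite{BGRS,BM}, a machine has a finite control and the following devices.
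\begin{itemize}
\item Read-only tapes with end markers. We use three of them, for the program, the input and the condition. Each has one head, which starts at the left marker.
\item A write-only output tape.
\item Two binary stacks. The {\em space} of a computation is the maximum of their total height.
\end{itemize}
In a {\em two-way} machine, all three heads move in both directions. In a {\em one-way} machine, the program and input heads never move left.

Each class contains a universal machine, which simulates any other machine of the class with $O(1)$ extra program bits and $O(1)$ extra space. See \cite[proposition~1 and remark~1]{BGRS}; the third tape does not affect the proof. We fix such machines $U$ and $\overrightarrow U$. All hidden constants depend only on this choice.

\begin{definition}
In the two-way model,
\begin{align*}
  \C^s(x|z)&=\min\big\{|p|: U(p,\Lambda,z)=x\textnormal{ in space }s\big\},\\
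  \Cev^s(x|z)&=\min\big\{|p|: U(p,x_{<j},z)=x_j\textnormal{ in space $s$ for all even }j\le|x|\big\}.
\end{align*}
Odd $j$ give $\Codd^s(x|z)$, and $\D^s=\Cev^s+\Codd^s$. The complexities with an arrow use $\overrightarrow U$, and the input of a speaker consists only of the other speaker's bits in $x_{<j}$.
\end{definition}

\noindent
{\em Remarks.}
\begin{itemize}[leftmargin=*,label=--]
\item For empty $z$, the complexities with an arrow are those of~\cite{BM}, up to $O(1)$ in length and space.
\item A two-way speaker can imitate a one-way speaker, so $\D^{s+O(1)}\le\oD^s+O(1)$.
\item We describe algorithms that have a constant number of additional registers. If these hold $t$ bits in total and the stacks hold $s$ bits, then the algorithm runs on two stacks in space $s+t+O(\log(s+t))$, see \cite[section~2]{BM}.
\end{itemize}

\section{Online coding with one counter}\label{sec:upper}

We need two subroutines. The first is Sipser's halting test~\cite{Sipser}, also used in~\cite{BGRS}. We include the argument to show that it needs no counter for positions in~$z$.

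\begin{lemma}\label{lem:sipser}
Let $W$ be $U$ or $\overrightarrow U$. Given $s$, $n$, $t\le n$ and two-way access to a program $p$ with $|p|\le n$, one can decide whether $W(p,\Lambda,z)$ halts in space $s$ with an $n$-bit output, and if so, find bit $t$ of this output. Apart from the storage of $p$, this takes space $s+O(\log(sn))$.
\end{lemma}

\begin{proof}
Let $W$ empty its stacks and move its heads to the right markers before halting. Ignoring the output, it then has a unique halting configuration. The configurations that lead to it within space $s$ form a finite tree. The parent, first child and next sibling of a node are found by trying the finitely many transitions forwards or backwards. Hence we can traverse the tree while storing only the current node and $O(1)$ bits.

Our own stacks and condition head represent those of the node. The total stack height and the position in $p$ are kept in counters. The computation halts in space $s$ exactly if the traversal meets the initial configuration. In that case we run it forwards and count the output bits, stopping if there are more than~$n$. \qed
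\end{proof}

The second subroutine finds the sign of a long sum without storing the sum. That integers can be compared in small space from their residues is due to~\cite{DL,DMS}.

\begin{lemma}\label{lem:sign}
Let $m\le n$. Suppose that a subroutine reads $p\in\bits^m$ and computes an integer $a_p$ with $|a_p|\le16n$ in space $S$. Then one can decide whether $\sum_pa_p\ge0$ in space $S+m+O(\log(S+n))$.
\end{lemma}

\begin{proof}
We need the sign of the nonzero integer $X=1+2\sum_pa_p$. Let $M$ be the product of the first $2n+8$ primes. Since $|X|\le2^{2n+5}$, we have $|X|/M\le1/8$. Each of these primes $\pi$ has $O(\log n)$ bits, so $X\bmod\pi$ is obtained within the space bound by one sweep over all~$p$. The inverse $e_\pi$ of $M/\pi$ modulo $\pi$ is computable in space $O(\log n)$. By the Chinese remainder theorem,
\[
  \frac{2^tX}{M}\equiv\sum_\pi\frac{(2^tXe_\pi)\bmod\pi}{\pi}\pmod 1.
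\]
For $t=0,1,\ldots$ we use this to compute $\theta_t\in[-\frac12,\frac12)$ that is within $1/32$ of $2^tX/M$ modulo~$1$. We stop when $|\theta_t|\ge1/8$.

If $|2^tX/M|\le5/16$, then $\theta_t$ is within $1/32$ of $2^tX/M$ as a real number. If moreover we do not stop, then $|2^tX/M|<5/32$. By induction, $|2^tX/M|\le5/16$ for every $t$ that is reached. Hence we stop at some $t\le\log M$, and then $\theta_t$ has the sign of~$X$. \qed
\end{proof}

\begin{proof}[of theorem~\ref{th:upper}]
Programs that list the speakers' bits have total length $n+O(1)$ and use $O(1)$ space. Also, $F$ is non-decreasing in~$k$. So we may assume $k=\C^s(x|z)\le n$, and it suffices to obtain total length $2k-m+O(\log(sn))$, where $m=\min\{k,\Delta\}$.

Let $p_0$ consist of the first $k-m$ bits of a shortest program for~$x$. Let $N(y)$ be the number of $p\in\bits^m$ for which $U(p_0p,\Lambda,z)$ prints an $n$-bit extension of $y$ in space~$s$. Then $N(\Lambda)\le2^m$, $N(x)\ge1$, and $N(y)=N(y0)+N(y1)$ for $|y|<n$.

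A speaker's program contains $s,n,k,m$ in self-delimiting form, then $p_0$, and then a finite-precision arithmetic code, as in~\cite{WNC}. The decoder keeps integers $0\le r<R$, starting from $r=0$ and $R=1$. It treats the speaker's positions $j$ in increasing order, up to the requested one. With $y=x_{<j}$, it does the following.
\begin{enumerate}
\item While $R<4n$, replace $(r,R)$ by $(2r+b,2R)$, where $b$ is the next code bit.
\item Let $R_0=1+\lfloor(R-2)N(y0)/N(y)\rfloor$ and $R_1=R-R_0$.
\item If $r<R_0$, decode $0$ and continue with $(r,R_0)$. Otherwise decode $1$ and continue with $(r-R_0,R_1)$.
\end{enumerate}
After step 1 we have $4n\le R<8n$. For both bits $b$ we have $R_b\ge1$ and
\begin{equation}\label{eq:ratio}
  \frac{R_b}{R}\ \ge\ \Big(1-\frac1{2n}\Big)\frac{N(yb)}{N(y)}.
\end{equation}

{\em A correct code exists.} If all bits are decoded correctly, the successive values of $R$ are determined by~$x$. Take these values, set the final $r$ to $0$, and undo the steps. Undoing step 3 maps $[0,R_b)$ onto the part of $[0,R)$ that decodes~$b$. Undoing a doubling replaces $r$ by $\lfloor r/2\rfloor$ and determines one code bit. The invariant $0\le r<R$ is preserved, so we arrive at the initial state.

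{\em Length.} The code length $\ell$ is the number of doublings. The final value of $R$ is less than $8n$, and it equals $2^\ell$ times the product of the ratios $R_{x_j}/R$. By~\eqref{eq:ratio},
\[
  \ell\le\sum_j\log\frac{N(x_{<j})}{N(x_{<j}x_j)}+O(\log n),
\]
where $j$ runs over the speaker's positions. For the two speakers together, the sums telescope to $\log(N(\Lambda)/N(x))\le m$. The total length is therefore at most $2(k-m)+m+O(\log(sn))$.

{\em Space.} In step 2 we look for the largest integer $a\in[0,R-2]$ with
\begin{equation}\label{eq:test}
  (R-2)N(y0)-aN(y)\ge0.
\end{equation}
The left side is a sum over $p\in\bits^m$ of integers of absolute value at most~$8n$. To compute one term, we call lemma~\ref{lem:sipser} for $t=1,\ldots,j$ and compare the results with $y0$. The strings $p_0$ and $y$ are read from the program and input tapes. By lemma~\ref{lem:sign}, the space is $s+m+O(\log(sn))$. \qed
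\end{proof}

\begin{proof}[of theorem~\ref{th:oneway}(a)]
As before, we may assume $k=\oC^s(x|z)\le n$. We use the same codes, with $\overrightarrow U$ in place of $U$, with $m=k$ and with empty~$p_0$. The program is then read from left to right.

The speaker goes through the positions $1,2,\ldots$ and obtains each bit either from the input or from the decoder. If the input is exhausted just after a bit is decoded, he prints this bit.

He cannot reread the current prefix~$y$. Instead he stores $|y|$ and the first program $p'$ that is counted in $N(y)$. Whenever a bit of $y$ is needed, it is recomputed from $p'$ by a separate call of lemma~\ref{lem:sipser}. When $y$ is extended by a bit $b$, he searches for the first $p$ counted in $N(yb)$ and copies it to~$p'$. The only long registers are $p$ and $p'$, so the space is $s+2k+O(\log(sn))$. \qed
\end{proof}

\noindent
{\em Remark.} For empty $z$ and $s=O(\log n)$, the test~\eqref{eq:test} is in PP, with $n$ given in unary. If $\mathrm L=\mathrm{PP}$, the two-way decoder with $m=k$ therefore runs in space $O(\log n)$. In that case theorem~\ref{th:main} is false for empty $z$ and $k=\lfloor n/2\rfloor$.

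\section{Crossing tables}\label{sec:tables}

A machine with space $S$ can distinguish only a limited number of contents of a segment of the condition tape, however long the segment is.

\begin{lemma}\label{lem:crossing}
Fix a space bound $S$ and strings $q,y$ of length at most~$n$. To every nonempty string $z_2$ one can assign a table of $2^S(S+n)^{O(1)}$ bits with the following property. For all $z_1,z_3$ and all $x$ with $|x|\le n$, whether $U(q,y,z_1z_2z_3)=x$ in space $S$ depends on $z_2$ only through its table.
\end{lemma}

\begin{proof}
A {\em snapshot} consists of the control state, the stacks, and the positions of the program and input heads. There are $O(2^S(S+1)n^2)$ snapshots with space at most~$S$. For each snapshot and each end of $z_2$, the table says what happens when the condition head enters $z_2$ at this end with this snapshot. There are three cases.
\begin{itemize}
\item The machine exceeds the space bound, prints more than $n$ bits, or runs forever inside~$z_2$. We record a failure.
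\item It halts inside~$z_2$. We record the printed bits.
\item It leaves $z_2$. We record the printed bits, the end at which it leaves, and the new snapshot.
\end{itemize}
An entry takes $O(S+n)$ bits. The outcome of a computation is found by simulating it outside $z_2$ and using the table for each visit to~$z_2$. \qed
\end{proof}

We also use a form of the Chernoff bound. If $X$ is a sum of independent $0$--$1$ variables, then $\E\,2^X\le \exp(\E X)\le4^{\E X}$, and hence
\begin{equation}\label{eq:chernoff}
  \Pr[X\ge2\,\E X+K]\le2^{-K}.
\end{equation}

\section{Proof of theorem~\ref{th:main}}\label{sec:main}

In this section and the next, $\sigma\ge0$ is an integer, $\lambda=\log(\sigma+n)$, and $\poly$ stands for a quantity bounded by $(\sigma+n)^{O(1)}$. Theorems~\ref{th:main} and~\ref{th:oneway}(b) follow from one example.

\begin{proposition}\label{prop:example}
Let $k\le n$ and $h=\min\{k,n-k\}$. There exist an $n$-bit $x$ and a string $z$ such that
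\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.5em]
\item $\C^{\sigma+O(\lambda)}(x|z)\le k+O(\lambda)$,
\item $\oC^{\max\{\sigma+h,\,n\}+O(\lambda)}(x|z)\le k+O(\lambda)$,
\item for all $\Delta\ge0$, both $\Cev^{\sigma+\Delta}(x|z)$ and $\Codd^{\sigma+\Delta}(x|z)$ are at least $\frac12F(n,k,\Delta)-O(\lambda)$.
\end{enumerate}
\end{proposition}

\noindent
{\em The construction.} Let $A=\bits^{\sigma+k}$ be the set of {\em addresses}. Choose the following uniformly and independently.
\begin{itemize}
\item A function $T\colon A\to\bits^{n-k}$.
\item A {\em directory} $I$. For each $v\in\bits^h$, it has a record of four strings $i_v,w_v,a_v,b_v$, of lengths $\sigma$, $h$, $k-h$ and $n-k$. We call $w_v$ the {\em key}.
\item A string $y\in\bits^k$.
\end{itemize}
Write $y=uv$ with $|v|=h$, and let
\[
  \alpha(y)=i_v\,w_v\,(u\oplus a_v),\qquad x(y)=y\,\big(T(\alpha(y))\oplus b_v\big),\qquad z=\langle I\rangle\langle T\rangle\langle I\rangle.
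\]
Here $\langle I\rangle$ lists the tuples $(w_v,i_v,a_v,v,b_v)$ in lexicographic order of~$v$. The string $\langle T\rangle$ has a row for each $iw\in\bits^{\sigma+h}$. This row consists of the label $iw$, followed by the pairs $(u',T(iwu'))$ for all $u'\in\bits^{k-h}$. Fields, rows and segments are separated by markers, and all symbols are coded by binary blocks of a fixed length. Note that $z$ does not depend on~$y$.

\begin{lemma}\label{lem:print}
If no $v'<v$ has the key $w_v$, then $x=x(y)$ satisfies \textnormal{(i)} and \textnormal{(ii)}.
\end{lemma}

\begin{proof}
The program lists $\sigma,n,k$, then $w_v$, and then $u'=u\oplus a_v$. Its length is $k+O(\lambda)$. The record of $v$ is the first one with key~$w_v$.

The two-way machine finds this record, copies $i_v$ to memory, and prints $u'\oplus a_v$ and~$v$. For each remaining bit of $x$, it fetches one bit of $b_v$ and one bit of $T(i_vw_vu')$. It locates them by comparing labels with its memory and its program. Besides $i_v$, it stores only counters.

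The one-way machine stores $w_v$, finds the record, and stores $i_v$. It moves to the row $i_vw_v$ and erases $i_v$. Only now does it read and store~$u'$. It finds and stores $T(i_vw_vu')$, so that it holds $h+(k-h)+(n-k)=n$ bits. Finally, it finds the record in the second copy of $\langle I\rangle$ and prints~$x$. \qed
\end{proof}

We turn to the speakers. Fix a parity, a program $q$ with $|q|\le n$, and a space bound. We say that $q$ is {\em correct} on an $n$-bit $x$ given $z$ if $U(q,x_{<j},z)=x_j$ within this bound for all $j\le n$ of the chosen parity. A prefix of such an $x$ is determined by its bits of the other parity. So for every $z$ and $t\le n$, even with unbounded space,
\begin{equation}\label{eq:count}
  \text{the strings on which $q$ is correct have at most $2^{(t+1)/2}$ prefixes of length $t$.}
\end{equation}

\begin{lemma}\label{lem:speaker}
Let the space bound be $\sigma+\Delta$ with $0\le\Delta\le k$. The probability that $q$ is correct on $x(y)$ given $z$ is at most $\poly\cdot2^{-F(n,k,\Delta)/2}$.
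\end{lemma}

\begin{proof}
Let $d=\min\{h,k-\Delta\}$. Then $F(n,k,\Delta)=k+d\le n$.

\medskip\noindent
{\em Step 1: outside a small set of addresses, $q$ does little better than guessing.}
Let $x=uvg$ be any $n$-bit string, with $|u|=k-h$ and $|v|=h$. For $\alpha\in A$ and $t\in\bits^{n-k}$, the requirements
\[
  \alpha(uv)=\alpha,\qquad b_v=g\oplus t
\]
determine the record of~$v$. Choose the other records at random, and let $f_{x,T}(\alpha,t)$ be the probability that $q$ is correct on $x$ given $\langle I\rangle\langle T\rangle\langle I\rangle$.

Fix $T$ for a moment. If $x,\alpha,t$ are uniform and independent, then so are $x$ and~$I$. Hence~\eqref{eq:count} gives
\begin{equation}\label{eq:null}
  \E_{x,\alpha,t}\,f_{x,T}(\alpha,t)\le2^{(1-n)/2}.
\end{equation}
In the construction, the pair $(x(y),\alpha(y))$ corresponds bijectively to $y$ together with the record of~$v$. It is therefore uniform on $\bits^n\times A$. Given that it equals $(x,\alpha)$, the program $q$ is correct with probability $f_{x,T}(\alpha,T(\alpha))$. We must compare this with~\eqref{eq:null}.

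Apply lemma~\ref{lem:crossing} to $z_2=\langle T\rangle$ and each of the inputs $x_{<j}$. These at most $n$ tables determine $f_{x,T}$. So for each $x$, the family $\mathcal F_x$ of the functions $f_{x,T}$, taken over all $T$, has at most $2^M$ elements, for an integer $M=\poly\cdot2^{\sigma+\Delta}$. Let $K=M+3n$. For $f\in\mathcal F_x$ and $e=1,\ldots,n$, let
\[
  S_{f,e}=\big\{(\alpha,t):2^{-e}<f(\alpha,t)\le2^{1-e}\big\}.
\]
Call $T$ {\em good} if for all $x$, all $f\in\mathcal F_x$ and all $e$,
\begin{equation}\label{eq:good}
  \big|\{\alpha:(\alpha,T(\alpha))\in S_{f,e}\}\big|\ \le\ 2\cdot2^{k-n}|S_{f,e}|+K.
\end{equation}
For fixed $f$ and $e$, the left side is a sum of independent $0$--$1$ variables with mean $2^{k-n}|S_{f,e}|$. By~\eqref{eq:chernoff}, the probability that $T$ is not good is at most $2^n2^Mn2^{-K}\le2^{-n}$.

From now on, fix a good~$T$. For each $x$ we define a set $B_x\subseteq A$. Take $f=f_{x,T}$, and for each $e$ put in $B_x$ the first $K$ addresses counted in~\eqref{eq:good}, or all of them if there are fewer. Then $|B_x|\le nK$, and
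\begin{align*}
  \frac1{|A|}\sum_{\alpha\notin B_x}f(\alpha,T(\alpha))
  &\le2^{-n}+\frac1{|A|}\sum_{e=1}^n2^{1-e}\cdot2\cdot2^{k-n}|S_{f,e}|\\
  &\le2^{-n}+4\,\E_{\alpha,t}f(\alpha,t).
\end{align*}
Call $y$ {\em lucky} for $I$ if $\alpha(y)\in B_{x(y)}$. Averaging over $x$ and using~\eqref{eq:null}, we obtain
\begin{equation}\label{eq:unlucky}
  \Pr_{I,y}\big[q\text{ is correct on $x(y)$ and $y$ is not lucky}\big]\le7\cdot2^{-n/2}.
\end{equation}

\medskip\noindent
{\em Step 2: $q$ reaches few lucky strings.}
The sets $B_x$ do not depend on~$I$. So for a fixed $y=uv$, being lucky depends only on the record of~$v$. Since $\alpha(y)$ is uniform and independent of $x(y)$, this event has probability at most $nK/|A|$.

Fix a string of length $k-d$. Its $2^d$ extensions of length $k$ have different suffixes $v$, because $d\le h$. Hence they are lucky independently. Since $d\le k-\Delta$, the expected number of lucky extensions is at most
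\[
  P=nK2^{-\sigma-\Delta}=\poly.
\]
By~\eqref{eq:chernoff} and a union bound, with probability at least $1-2^{-n}$ over $I$, every string of length $k-d$ has at most $2P+2n$ lucky extensions.

Fix such an $I$. This fixes~$z$. By~\eqref{eq:count}, the strings $y$ for which $q$ is correct on $x(y)$ have at most $2^{(k-d+1)/2}$ prefixes of length $k-d$. Therefore
\begin{equation}\label{eq:lucky}
  \Pr_y\big[q\text{ is correct on $x(y)$ and $y$ is lucky}\big]\le(2P+2n)\,2^{(1-k-d)/2}.
\end{equation}
We add~\eqref{eq:unlucky}, \eqref{eq:lucky} and the two failure probabilities $2^{-n}$. Since $k+d\le n$, the sum is at most $\poly\cdot2^{-(k+d)/2}$. \qed
\end{proof}

\begin{proof}[of proposition~\ref{prop:example}]
For $\Delta>k$ we have $F(n,k,\Delta)=k$, and we treat all these values as one case with unbounded space. Since $y$ is independent of $z$, by~\eqref{eq:count} a program is correct in this case with probability at most $2^{(1-k)/2}$. The cases $\Delta=0,\ldots,k$ are covered by lemma~\ref{lem:speaker}.

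Take a union bound over these $k+2$ cases, both parities, and all programs shorter than $\frac12F(n,k,\Delta)-c'\lambda$. For a large constant $c'$, the probability that one of them is correct is below $1/2$. If none is correct, then (iii) holds.

The expected number of $v'<v$ with $w_{v'}=w_v$ is $(2^h-1)/2^{h+1}<1/2$. Hence some outcome satisfies both (iii) and the assumption of lemma~\ref{lem:print}. \qed
\end{proof}

\begin{proof}[of theorems~\ref{th:main} and~\ref{th:oneway}(b)]
Let $c_0\lambda$ bound the $O(\lambda)$ terms in the space bounds of (i) and (ii), and let $\delta=\lceil c_0\log(s+n)\rceil$. Note that increasing $\Delta$ by $1$ decreases $F$ by at most~$1$.

For theorem~\ref{th:main}, take $\sigma=s-\delta$, which is nonnegative if $c$ is large. Apply (i), and apply (iii) with $\Delta+\delta$ in place of~$\Delta$.

For theorem~\ref{th:oneway}(b), take $k=n-h$ and $\sigma=s-h-\delta$. If $c$ is large, then $\sigma+h\ge n$, so (ii) gives the first inequality. We have $s+n-3h=\sigma+(n-2h)+\delta$ and $F(n,n-h,n-2h)=n$. The second inequality follows from (iii), because two-way speakers can imitate one-way speakers. \qed
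\end{proof}

\noindent
{\em Remark.} The one-way machine in lemma~\ref{lem:print} never moves left on~$z$. So theorem~\ref{th:oneway}(b) remains true if the condition tape is also one-directional, as it is in~\cite{BGRS,BM}.

\section{Proof of theorem~\ref{th:reverse}}\label{sec:reverse}

For part (a), we may assume $\D^s(x|z)\le n$, since otherwise we print $x$ literally. The program contains the programs of both speakers and the first $n-\Delta$ bits of~$x$. The machine computes the other $\Delta$ bits one after another and stores them. Each simulated speaker reads his input partly from the program tape and partly from this register.

For part (b), we let every bit of $x$ depend on a table entry that is addressed by all previous bits. The following lemma limits how often a fixed guess for the result can be right.

\begin{lemma}\label{lem:tree}
Let $m\le n$, and let $Q$ be a set of pairs $(b,x)$ of $m$-bit strings in which all $b$ are different. Choose $\tau\colon\bits^{<m}\to\bits$ uniformly. Let $X$ be the number of pairs in $Q$ with $x_j=b_j\oplus\tau(x_{<j})$ for all $j\le m$. Then
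\[
  \E\Big(1+\frac1{2n}\Big)^X\le1+\frac{|Q|\,2^{-m}}{2n-m}.
\]
\end{lemma}

\begin{proof}
We use induction on~$m$. For $m=0$ we have $X=|Q|\le1$, and equality holds.

Let $m\ge1$ and $\gamma=1/(2n-m+1)$. For bits $a,t$, let $Q_{a,t}$ consist of the pairs with $x_1=a$ and $b_1=a\oplus t$, with the first bits removed. Let $\mu_{a,t}=|Q_{a,t}|2^{1-m}\le1$. Given $\tau(\Lambda)=t$, the variable $X$ is the sum of the counts for $Q_{0,t}$ and $Q_{1,t}$. These depend on disjoint parts of $\tau$, so they are independent. The expectation is therefore at most
\[
  \frac12\sum_t(1+\gamma\mu_{0,t})(1+\gamma\mu_{1,t})\le1+\frac{\gamma+\gamma^2}2\sum_{a,t}\mu_{a,t}=1+(\gamma+\gamma^2)|Q|2^{-m}.
\]
Finally, $\gamma+\gamma^2\le\gamma/(1-\gamma)=1/(2n-m)$. \qed
\end{proof}

Choose $i\in\bits^\sigma$, $b\in\bits^n$ and $T\colon\bits^\sigma\times\bits^{<n}\to\bits$ uniformly and independently. Define $x=x_T(i,b)$ by
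\[
  x_j=b_j\oplus T(i,x_{<j}).
\]
Let $z=\langle i,b\rangle\langle T\rangle$, where $\langle T\rangle$ lists all arguments of $T$ with their values. A speaker stores $i$ and $b_j$, and finds $T(i,x_{<j})$ by comparing labels with his memory and his input. Hence $\D^{\sigma+O(\lambda)}(x|z)\le O(\lambda)$.

Fix $\Delta\le n$ and a program $q$ with $|q|\le n$. Let $G_T(i,b)$ be the output of $U(q,\Lambda,z)$ if it has $n$ bits and is computed in space $\sigma+\Delta$, and let it be undefined otherwise. By lemma~\ref{lem:crossing}, the partial functions $G_T$ form a family of size at most $2^M$, where $M=\poly\cdot2^{\sigma+\Delta}$.

For a fixed $G$ in this family, let $X$ be the number of pairs $(i,b)$ with $G(i,b)=x_T(i,b)$. The contributions of different $i$ are independent, and lemma~\ref{lem:tree} applies to each of them with $m=n$. Thus
\[
  \E\,2^{X/(2n)}\le\E\Big(1+\frac1{2n}\Big)^X\le2^{2^\sigma}.
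\]
By Markov's inequality and a union bound, with probability at least $1-2^{-n}$ over $T$, we have $X\le2n(2^\sigma+M+n)$ for all $G$ in the family, including~$G_T$. There are $2^{\sigma+n}$ pairs $(i,b)$. So $q$ prints $x$ in space $\sigma+\Delta$ with probability at most $\poly\cdot2^{\Delta-n}$.

A union bound over all $\Delta\le n$ and all $q$ shorter than $n-\Delta-c'\lambda$, for a large constant $c'$, gives $x$ and $z$ with $\C^{\sigma+\Delta}(x|z)\ge n-\Delta-O(\lambda)$ for all $\Delta\le n$. For larger $\Delta$ this inequality is trivial. Part (b) follows by taking $\sigma=s-\delta$ with $\delta=O(\log(sn))$, as in the proof of theorem~\ref{th:main}. \qed

\end{document}
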